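# A SHORT PROOF OF THE BIAS BOUNDS FOR PROJECTION ESTIMATES OF REGRESSION

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the Maronna–Yohai bounds on the maximum bias of projection estimates. For errors with a symmetric unimodal density, no regression equivariant estimate has maximum bias below a certain constant $K$, while the median projection estimate has maximum bias at most $(1+\rho)K$. Here $\rho$ is the ratio of the extreme values of the scale used in the estimate. Both bounds are read off one function, $E F_0(|\mathbf a'\mathbf x|)$, where $F_0$ is the error distribution. The same function shortens two further proofs. The first gives the exact biases of the unweighted estimate and of its corrected version under point-mass contamination, for spherical carriers in dimension at least 2 with no atom at the origin and a strictly unimodal error density. The second gives the rate $n^{1/2}$, under regularity conditions that include a positive error density at 0.

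*Key words and phrases.* Maximum bias, median of slopes, projection estimates, robust regression.

**1. Introduction.** The maximum bias of an estimate measures how far a fraction $\varepsilon$ of arbitrary outliers can move it. Showing that an estimate is nearly optimal in this sense involves two tasks:

1. *A lower bound*, valid for all equivariant estimates. Huber (1964, 1981) obtained one for location by producing a distribution that lies in the neighborhoods of two different models. He and Simpson (1993) extended the argument, in terms of variation distance, to many families, including regression.
2. *An upper bound* for the particular estimate. Martin, Yohai and Zamar (1989) showed that the median of slopes meets the lower bound when there is one carrier and no intercept. Donoho and Liu (1988) obtained bounds within a factor of two for minimum distance estimates.

Maronna and Yohai (1993), henceforth MY, introduced projection estimates and carried out both tasks for multiple regression. Their main result consists of an upper bound (their Theorem 3.3 and inequality (3.15)) and a lower bound (their Theorem 3.5), which differ by a factor of about two. Their proof quotes the bias formula of Martin, Yohai and Zamar, and sketches Huber's construction along a coordinate axis. Zuo (2019, Propositions 3.1 and 3.2) treats a variant with a direction-free scale along the same route, using the quantiles of the residual slopes. For the location analogue see Adrover and Yohai (2002) and Zuo, Cui and Young (2004).

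In this article we replace the quantile functions of the slopes by the single function
$$J(\mathbf a)=E F_0(|\mathbf a'\mathbf x|).$$
It is both the probability that a slope falls below a given value and half the mass of the upper envelope of two model densities. Each bound then follows from one evaluation of $J$. No earlier bias formula, reduction to a coordinate axis or density for the carriers is needed.

The underlying ideas are not new. The step from univariate to multiple regression is that of MY with a case distinction removed, and the lower bound is the two-point argument of Huber and of He and Simpson. What is saved is the intermediate machinery. The saving is largest for Theorem 4.1 of MY, where one inequality replaces three lemmas and the explicit computation of the contaminated medians.

In Section 2 we fix the notation. In Section 3 we prove the main theorem; that proof uses nothing from later sections. In Sections 4 and 5 we apply the method to point-mass contamination and to the rate of convergence. The Appendix contains the proof for Section 4. Three statements of MY need hypotheses that are left tacit there, and we point these out in Remarks 3.2, 4.1 and 5.1.

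**2. Target model and definitions.** Let $H_0$ be the distribution of $(y,\mathbf x)$ when
$$y=\boldsymbol\alpha_0'\mathbf x+u,$$
where $\mathbf x\in\mathbb R^p$ has distribution $G_0$, and $u$ is independent of $\mathbf x$ and has distribution $F_0$. Fix $0<\varepsilon<1$. The contamination neighborhood $\mathscr V$ consists of the mixtures $(1-\varepsilon)H_0+\varepsilon H_1$, with $H_1$ arbitrary. Equivalently, it consists of the distributions $H$ such that $H\ge(1-\varepsilon)H_0$ as measures. With the carriers standardized as in MY, the maximum bias of an estimate $\mathbf T$ is
$$\beta(\mathbf T)=\sup_{H\in\mathscr V}\|\mathbf T(H)-\boldsymbol\alpha_0\|.$$
An estimate is *regression equivariant* if replacing $y$ by $y+\mathbf t'\mathbf x$ adds $\mathbf t$ to its value.

Let $T$ be a regression equivariant estimate of univariate regression through the origin. For a unit vector $\boldsymbol\lambda$, let $m_H(\boldsymbol\alpha,\boldsymbol\lambda)$ be the value of $T$ at the distribution of $(y-\boldsymbol\alpha'\mathbf x,\boldsymbol\lambda'\mathbf x)$ under $H$. Equivariance gives
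$$m_H(\boldsymbol\alpha+r\boldsymbol\lambda,\boldsymbol\lambda)=m_H(\boldsymbol\alpha,\boldsymbol\lambda)-r. \tag{2.1}$$
A *projection estimate* $\mathbf T_P(H)$ is any minimizer of
$$C_H(\boldsymbol\alpha)=\sup_{\|\boldsymbol\lambda\|=1}|m_H(\boldsymbol\alpha,\boldsymbol\lambda)|\,s_H(\boldsymbol\lambda).$$
For the P1-estimates of MY, the weight $s_H(\boldsymbol\lambda)$ is a scale of $\boldsymbol\lambda'\mathbf x$. For their P2-estimates it is $(\boldsymbol\lambda'S\boldsymbol\lambda)^{1/2}$, where $S$ is a scatter matrix of $\mathbf x$. We allow any weights. Let $d^-$ and $d^+$ be their infimum and supremum over $H\in\mathscr V$ and $\|\boldsymbol\lambda\|=1$, and put $\rho=d^+/d^-$. We assume $0<d^-\le d^+<\infty$, since otherwise the upper bounds say nothing.

The *median of slopes* $T_0$ is the median of $y/x$ given $x\neq0$, the midpoint being taken when there is an interval of medians. When using it we assume that $P(\boldsymbol\lambda'\mathbf x\ne0)>0$ for all $\boldsymbol\lambda\neq\mathbf 0$. The corresponding projection estimate is the *median projection estimate* $\mathbf T_0$.

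In all proofs we take $\boldsymbol\alpha_0=\mathbf 0$, as we may after replacing $y$ by $y-\boldsymbol\alpha_0'\mathbf x$.

**3. Bias bounds for projection estimates.** Let
$$B(T)=\sup\{|m_H(\boldsymbol\alpha_0,\boldsymbol\lambda)|:H\in\mathscr V,\ \|\boldsymbol\lambda\|=1\}$$
be the largest bias of $T$ over all projections. When $F_0$ has a symmetric density, define
$$J(\mathbf a)=E_{G_0}F_0(|\mathbf a'\mathbf x|),\qquad K=\sup\{\|\mathbf a\|:(1-\varepsilon)J(\mathbf a)\le\tfrac12\}.$$

THEOREM 3.1.

(a) *Every projection estimate satisfies $\beta(\mathbf T_P)\le(1+\rho)B(T)$.*

(b) *If $F_0$ has a symmetric density $f_0$, then $B(T_0)\le K$.*

(c) *If $f_0$ is symmetric and nonincreasing on $[0,\infty)$, then $\beta(\mathbf T)\ge K$ for every regression equivariant estimate $\mathbf T$.*

*In particular, under the hypothesis of* (c),
$$\beta(\mathbf T_0)\le(1+\rho)K\le(1+\rho)\inf_{\mathbf T}\beta(\mathbf T),$$
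*where the infimum is over all regression equivariant estimates.*

PROOF. (a) Let $H\in\mathscr V$ and write $\boldsymbol\alpha=\mathbf T_P(H)=\|\boldsymbol\alpha\|\boldsymbol\lambda$ with $\|\boldsymbol\lambda\|=1$. We have $C_H(\boldsymbol\alpha)\le C_H(\mathbf 0)\le d^+B(T)$, so by (2.1)
$$\|\boldsymbol\alpha\|=m_H(\mathbf 0,\boldsymbol\lambda)-m_H(\boldsymbol\alpha,\boldsymbol\lambda)\le B(T)+C_H(\boldsymbol\alpha)/d^-\le(1+\rho)B(T). \tag{3.1}$$

(b) Let $H\in\mathscr V$, $\|\boldsymbol\lambda\|=1$ and $\mathbf a=m_H(\mathbf 0,\boldsymbol\lambda)\boldsymbol\lambda$. We may assume $\mathbf a\ne\mathbf 0$. Then 1 is a median of $y/\mathbf a'\mathbf x$ given $\mathbf a'\mathbf x\ne0$, so the nonnegative function
$$g=I(\mathbf a'\mathbf x\ne0,\ y/\mathbf a'\mathbf x<1)+\tfrac12I(\mathbf a'\mathbf x=0)$$
satisfies $E_Hg\le\frac12$. By the symmetry of $F_0$, $E_{H_0}(g\mid\mathbf x)=F_0(|\mathbf a'\mathbf x|)$. Hence $(1-\varepsilon)J(\mathbf a)\le E_Hg\le\frac12$, and so $\|\mathbf a\|\le K$.

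(c) Suppose that $(1-\varepsilon)J(\mathbf a)\le\frac12$. For real $c$, the larger of $f_0(y)$ and $f_0(y-2c)$ is the one whose center is nearer to $y$, so their maximum has integral $2F_0(|c|)$. Therefore the measure
$$(1-\varepsilon)\max\{f_0(y),f_0(y-2\mathbf a'\mathbf x)\}\,dy\,G_0(d\mathbf x)$$
has mass $2(1-\varepsilon)J(\mathbf a)\le1$. Add mass anywhere to obtain a distribution $H$, and let $H^*$ be the distribution of $(y-2\mathbf a'\mathbf x,\mathbf x)$ under $H$. The first term of the maximum shows that $H\in\mathscr V$, and the second that $H^*\in\mathscr V$. By equivariance,
$$2\|\mathbf a\|=\|\mathbf T(H)-\mathbf T(H^*)\|\le2\beta(\mathbf T).\qquad\square$$

REMARK 3.1. Part (a) is Theorem 3.3 of MY. For P2-estimates it is slightly sharper, because MY use the ratio of extreme eigenvalues, which is $\rho^2$. The factor $1+\rho$ tends to 2 as $\varepsilon\to0$ when, for example, $S$ is weakly continuous at $G_0$ and $S(G_0)=I$.

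To compare the other parts, assume the hypothesis of (c) and let $\varepsilon<\frac12$; for larger $\varepsilon$, $K=\infty$. Let $J_{\boldsymbol\lambda}$ be the distribution function of $u/\boldsymbol\lambda'\mathbf x$ given $\boldsymbol\lambda'\mathbf x\neq0$. It is continuous, and concave on $[0,\infty)$, so $J_{\boldsymbol\lambda}(t)=1/(2(1-\varepsilon))$ has a unique root $q_{\boldsymbol\lambda}$. MY state their bounds in terms of $q=\sup_{\|\boldsymbol\lambda\|=1}q_{\boldsymbol\lambda}$. With $\pi_{\boldsymbol\lambda}=P(\boldsymbol\lambda'\mathbf x\neq0)$, we have for $t\ge0$
$$J(t\boldsymbol\lambda)=\pi_{\boldsymbol\lambda}J_{\boldsymbol\lambda}(t)+\tfrac12(1-\pi_{\boldsymbol\lambda})\le J_{\boldsymbol\lambda}(t).$$
Thus $K\ge q$, and (c) contains their Theorem 3.5, without affine equivariance or Fisher consistency. If every $\pi_{\boldsymbol\lambda}=1$, then $K=q$, and (a) and (b) give their inequality (3.15), $\beta(\mathbf T_0)\le(1+\rho)q$.

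REMARK 3.2. That inequality can fail when some $\pi_{\boldsymbol\lambda}<1$, whereas Theorem 3.1 still holds. Take $p=1$, standard normal errors, $P(x=1)=1/5$, $P(x=0)=4/5$ and $\varepsilon<1/6$. Let the scale be the median of $|x|$ given $x\ne0$, so that $\rho=1$. With $\delta=\varepsilon/(1-\varepsilon)$, part (c) and the convexity of $\Phi^{-1}$ on $[\frac12,1)$ give
$$\beta(\mathbf T_0)\ge K=\Phi^{-1}\big(\tfrac12+\tfrac52\delta\big)\ge5\,\Phi^{-1}\big(\tfrac12+\tfrac12\delta\big)=5q.$$

**4. Exact biases under point-mass contamination.** In this section $s_H\equiv1$. MY correct $\mathbf T_0$ by choosing a unit vector $\hat{\boldsymbol\lambda}$ that maximizes $|m_H(\mathbf T_0(H),\boldsymbol\lambda)|$ and putting
$$\mathbf T_1(H)=\mathbf T_0(H)+m_H(\mathbf T_0(H),\hat{\boldsymbol\lambda})\hat{\boldsymbol\lambda}. \tag{4.1}$$
Let $\beta^*$ be the maximum bias over the distributions $H=(1-\varepsilon)H_0+\varepsilon\delta_{(y_0,\mathbf x_0)}$. The following is Theorem 4.1 of MY.

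THEOREM 4.1. *Let $p\ge2$ and $\varepsilon<\frac12$. Suppose that $G_0$ is spherical with no atom at $\mathbf 0$, and that $F_0$ has a symmetric density which is strictly decreasing on $[0,\infty)$. Then $\mathbf T_0(H)$ and $\hat{\boldsymbol\lambda}$ exist for every point-mass contamination and, however they are chosen,*
$$\beta^*(\mathbf T_0)=2K,\qquad\beta^*(\mathbf T_1)=K.$$

The proof is given in the Appendix.

REMARK 4.1. Strict monotonicity is the hypothesis of Lemmas A.2 and A.3 of MY, from which they deduce the theorem. The conditions $p\ge2$ and $G_0(\{\mathbf 0\})=0$ are tacit there. For $p=1$, $\mathbf T_0$ is the median of slopes and its bias is at most $K$. The second condition ensures that $K$ equals their constant $q$.

**5. Rate of convergence.** Let $H_n$ be the empirical distribution of $n$ independent observations from $H_0$. Write $m_n=m_{H_n}$ for the medians of slopes, $s_n=s_{H_n}$, and $\rho_n=\sup s_n/\inf s_n$.

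The computable estimates of MY use a set $D_n\subseteq\mathbb R^p$ of candidates, which may depend on the sample. For $\boldsymbol\alpha\in D_n$, let $C_n(\boldsymbol\alpha)$ be the supremum of $|m_n(\boldsymbol\alpha,\boldsymbol\lambda)|s_n(\boldsymbol\lambda)$ over the unit vectors pointing from $\boldsymbol\alpha$ to other candidates. Then $\mathbf T_{n0}$ minimizes $C_n$ over $D_n$, and $\mathbf T_{n1}$ is its correction, as in (4.1), along a direction attaining $C_n(\mathbf T_{n0})$. The choice $D_n=\mathbb R^p$ gives the exact estimates.

THEOREM 5.1. *Assume that:*

(i) *$F_0$ has a symmetric, bounded and continuous density with $f_0(0)>0$.*

(ii) *$E\|\mathbf x\|<\infty$, and $P(\boldsymbol\lambda'\mathbf x=0)=0$ for all $\boldsymbol\lambda\ne\mathbf 0$.*

(iii) *$\rho_n=O_P(1)$ and $\inf_{\boldsymbol\alpha\in D_n}\|\boldsymbol\alpha-\boldsymbol\alpha_0\|=O_P(n^{-1/2})$.*

*Then $\mathbf T_{n0}-\boldsymbol\alpha_0$ and $\mathbf T_{n1}-\boldsymbol\alpha_0$ are $O_P(n^{-1/2})$.*

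We use one published fact. Over a suitably measurable class of sets with finite Vapnik–Chervonenkis dimension, $\sup_W|H_n(W)-H_0(W)|=O_P(n^{-1/2})$ [van der Vaart and Wellner (1996), Sections 2.5 and 2.6]. It applies to the sets
$$\{(y-\mathbf b'\mathbf x)\,\mathbf a'\mathbf x<0\},\qquad \mathbf a,\mathbf b\in\mathbb R^p,$$
each of which is a union of two intersections of two open halfspaces. Call the supremum over this class $\Delta_n$. Zuo (2020) uses the same fact for the regression depth median.

PROOF. Choose $\boldsymbol\alpha_n\in D_n$ with $\|\boldsymbol\alpha_n\|=O_P(n^{-1/2})$, and put $B_n=\sup_{\|\boldsymbol\lambda\|=1}|m_n(\boldsymbol\alpha_n,\boldsymbol\lambda)|$. Since $C_n(\mathbf T_{n0})\le C_n(\boldsymbol\alpha_n)$, we have $|m_n(\mathbf T_{n0},\boldsymbol\lambda)|\le\rho_nB_n$ for every direction $\boldsymbol\lambda$ from $\mathbf T_{n0}$ to another candidate. This and (2.1) give
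$$\|\mathbf T_{n1}-\mathbf T_{n0}\|\le\rho_nB_n,\qquad\|\mathbf T_{n0}-\boldsymbol\alpha_n\|\le(1+\rho_n)B_n.$$
It remains to bound $B_n$.

Let $\mathbf a=m_n(\boldsymbol\alpha_n,\boldsymbol\lambda)\boldsymbol\lambda\ne\mathbf 0$ and $W=\{(y-\boldsymbol\alpha_n'\mathbf x-\mathbf a'\mathbf x)\,\mathbf a'\mathbf x<0\}$. By the definition of a median, $H_n(W)\le\frac12$. Under $H_0$, the probability of $W$ given $\mathbf x$ is $F_0(|\mathbf a'\mathbf x|\pm\boldsymbol\alpha_n'\mathbf x)$, the sign being that of $\mathbf a'\mathbf x$. Hence
$$J(\mathbf a)-\tfrac12\le\Delta_n+(\sup f_0)\,\|\boldsymbol\alpha_n\|\,E\|\mathbf x\|. \tag{5.1}$$
By (i), there is $c>0$ such that $F_0(v)-\frac12\ge c\min(v,1)$ for $v\ge0$. Therefore
$$J(\mathbf a)-\tfrac12\ge c\,\min(\|\mathbf a\|,1)\min_{\|\boldsymbol\mu\|=1}E\min(|\boldsymbol\mu'\mathbf x|,1),$$
and the last minimum is positive by (ii) and compactness. The right side of (5.1) is $O_P(n^{-1/2})$ and does not depend on $\boldsymbol\lambda$, so $B_n=O_P(n^{-1/2})$. □

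REMARK 5.1. This is Theorem 6.1 of MY, whose conditions on the scale imply $\rho_n=O_P(1)$. The condition $f_0(0)>0$ does not appear there, but it cannot be dropped. For $p=1$, $x\equiv1$ and $D_n=\mathbb R$, the estimate is the sample median, which converges more slowly than $n^{-1/2}$ when a continuous $f_0$ vanishes at 0.

## APPENDIX

We work under the hypotheses of Theorem 4.1. They imply that $f_0>0$ everywhere and that $P(\boldsymbol\lambda'\mathbf x=0)=0$ for $\boldsymbol\lambda\neq\mathbf 0$. Also, $J(\mathbf a)$ is a continuous function of $\|\mathbf a\|$ alone, increasing strictly from $\frac12$ to 1. Thus $0<K<\infty$, and $(1-\varepsilon)J(K\boldsymbol\lambda)=\frac12$ for every unit vector $\boldsymbol\lambda$. Put
$$Z=Z_{\boldsymbol\alpha,\boldsymbol\lambda}=(y-\boldsymbol\alpha'\mathbf x)/\boldsymbol\lambda'\mathbf x.$$

LEMMA A.1. *Let $\|\boldsymbol\lambda\|=1$. Under $H_0$, $Z$ has a positive density and is symmetric about $-\boldsymbol\alpha'\boldsymbol\lambda$. If $t+\boldsymbol\alpha'\boldsymbol\lambda\le K$, then*
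$$(1-\varepsilon)H_0(Z<t)\le\tfrac12, \tag{A.1}$$
*and the inequality is strict unless $\boldsymbol\alpha+t\boldsymbol\lambda=K\boldsymbol\lambda$.*

PROOF. Let $\mathbf w=\boldsymbol\alpha-(\boldsymbol\alpha'\boldsymbol\lambda)\boldsymbol\lambda$ and $U=Z+\boldsymbol\alpha'\boldsymbol\lambda=(u-\mathbf w'\mathbf x)/\boldsymbol\lambda'\mathbf x$. Given $\mathbf x$, $U$ has a positive density. Reflecting $\mathbf x$ in $\boldsymbol\lambda^\perp$ preserves $G_0$ and changes the sign of $U$, so $U$ is symmetric. Among intervals of a given positive length, the one centered at 0 has strictly the largest $F_0$-probability; this is the one-dimensional case of the inequality of Anderson (1955). Hence
$$\begin{aligned}H_0(Z<t)\le P(U<K)&=\tfrac12+\tfrac12P(|u-\mathbf w'\mathbf x|<K|\boldsymbol\lambda'\mathbf x|)\\&\le\tfrac12+\tfrac12P(|u|<K|\boldsymbol\lambda'\mathbf x|)=J(K\boldsymbol\lambda).\end{aligned}$$
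The first inequality is strict unless $t+\boldsymbol\alpha'\boldsymbol\lambda=K$, and the second is strict unless $\mathbf w=\mathbf 0$. □

PROOF OF THEOREM 4.1. Fix $H=(1-\varepsilon)H_0+\varepsilon\delta_{(y_0,\mathbf x_0)}$ and drop the subscript $H$. Theorem 3.1(b) and (2.1) give
$$C(\mathbf 0)\le K,\qquad C(\boldsymbol\alpha)\ge\|\boldsymbol\alpha\|-K. \tag{A.2}$$
If $\boldsymbol\lambda'\mathbf x_0=0$, the outlier is discarded and $m(\boldsymbol\alpha,\boldsymbol\lambda)=-\boldsymbol\alpha'\boldsymbol\lambda$. In particular both estimates vanish if $\mathbf x_0=\mathbf 0$, so assume $\mathbf x_0\ne\mathbf 0$.

If $\boldsymbol\lambda'\mathbf x_0\ne0$, let $z=(y_0-\boldsymbol\alpha'\mathbf x_0)/\boldsymbol\lambda'\mathbf x_0$ be the slope of the outlier. When $z\ge t$, the left side of (A.1) is $H(Z<t)$. Since $Z$ has a positive density under $H_0$,
$$z\ge t\ \text{ and (A.1)}\quad\text{imply}\quad m(\boldsymbol\alpha,\boldsymbol\lambda)\ge t. \tag{A.3}$$

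*Hyperplanes that miss the outlier.* Suppose $\boldsymbol\alpha'\mathbf x_0\ne y_0$. As $p\ge2$, there is a unit vector $\boldsymbol\mu\perp\mathbf x_0$ with $\boldsymbol\alpha'\boldsymbol\mu\le0$. Tilting it slightly toward $\mathbf x_0$ or $-\mathbf x_0$ gives directions $\boldsymbol\lambda$, arbitrarily near $\boldsymbol\mu$, for which $z$ is arbitrarily large.

If $\boldsymbol\alpha=\mathbf 0$, then (A.1) holds for these $\boldsymbol\lambda$ with $t=K$. By (A.3) and (A.2), $C(\mathbf 0)=K$, and this supremum is attained.

If $\boldsymbol\alpha\ne\mathbf 0$, then (A.1) is strict at $(\boldsymbol\lambda,t)=(\boldsymbol\mu,K)$. Its left side is continuous in $(\boldsymbol\lambda,t)$ by dominated convergence, so it holds for some $t>K$ and all $\boldsymbol\lambda$ near $\boldsymbol\mu$. By (A.3), $C(\boldsymbol\alpha)>K\ge C(\mathbf 0)$. Thus such an $\boldsymbol\alpha$ is never a minimizer.

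*Hyperplanes through the outlier.* The unique shortest solution of $\boldsymbol\alpha'\mathbf x_0=y_0$ is $\mathbf a=y_0\mathbf x_0/\|\mathbf x_0\|^2$. For $\boldsymbol\alpha=\mathbf a$ and $\boldsymbol\lambda'\mathbf x_0\neq0$ we have $z=0$, so Lemma A.1 and (A.3) give $m(\mathbf a,\boldsymbol\lambda)\ge\min(0,K-\mathbf a'\boldsymbol\lambda)$. Applying this also to $-\boldsymbol\lambda$, which changes the sign of $m$, we get
$$|m(\mathbf a,\boldsymbol\lambda)|\le(|\mathbf a'\boldsymbol\lambda|-K)_+. \tag{A.4}$$
This holds too when $\boldsymbol\lambda'\mathbf x_0=0$, because then $m(\mathbf a,\boldsymbol\lambda)=-\mathbf a'\boldsymbol\lambda=0$. Together with (A.2) it gives $C(\mathbf a)=(\|\mathbf a\|-K)_+$.

*Conclusion.* If $\|\mathbf a\|\le K$, the minimum of $C$ is 0. Then $\mathbf T_1=\mathbf T_0$, and $\|\mathbf T_0\|\le K$ by (A.2).

If $\|\mathbf a\|>K$, then (A.2) shows that every other solution of $\boldsymbol\alpha'\mathbf x_0=y_0$ has $C(\boldsymbol\alpha)>C(\mathbf a)$. So the minimum is decided between $C(\mathbf 0)=K$ and $C(\mathbf a)=\|\mathbf a\|-K$. We obtain $\mathbf T_0=\mathbf a$ if $\|\mathbf a\|<2K$, $\mathbf T_0=\mathbf 0$ if $\|\mathbf a\|>2K$, and either one in the case of equality. Since $\|\mathbf a\|$ can take any value, $\beta^*(\mathbf T_0)=2K$.

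In this second case, if $\mathbf T_0=\mathbf 0$, then $\|\mathbf T_1\|=C(\mathbf 0)=K$. If $\mathbf T_0=\mathbf a$, put $\mathbf e=\mathbf a/\|\mathbf a\|$. By (2.1) and (A.2), $m(\mathbf a,\mathbf e)\le K-\|\mathbf a\|$. By (A.4), equality holds and $\pm\mathbf e$ are the only maximizing directions. Hence $\mathbf T_1=K\mathbf e$, and $\beta^*(\mathbf T_1)=K$. □
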